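# Fast Decisions in Spiking Neural Networks with Alpha Synapses: A Tight Worst-Case Trade-off between Speed, Accuracy and Size

Claude

*Autonomous unpublished manuscript*

## Abstract

A spiking network can in principle stay silent until its input determines the answer, and then respond at once. We determine what this speed costs in the worst case, for noiseless networks of alpha neurons with unrestricted real weights. In our tasks, a binary label becomes certain in an unknown one of $R$ input rounds and must be reported within $D$ rounds. If conventional networks with $S$ units can recognise the label, then running them at regular intervals gives accuracy $\frac12+\Omega(\min\{1,ND/(SR)\})$ with $N$ single-spike neurons, once $N$ exceeds a constant multiple of $S$. We construct a task on which this advantage over chance is optimal up to a constant factor, at any depth and even with recurrent connections. For neurons that reset and fire again, the same limit holds in terms of the number of spikes. The task has a small decision margin, which is inverse polynomial in $R$ and $N$ for fixed $S$ and exponentially small when $S$ grows. In particular, a task with $n$ inputs can be solved slowly with $O(n)$ neurons and synapses, yet need $\Omega(n^2)$ neurons to be solved quickly. For Boolean inputs, with no margin condition, we give a task that $O(\log^2 n)$ neurons solve slowly, while fast single-spike networks with $n^c$ neurons stay near chance, for some $c>0$. For every cued detection problem on a long enough stream, we also determine the size of the smallest immediate single-spike detector to within one neuron.

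## 1 Introduction

The human visual system can categorise an unfamiliar image in about 150 ms [1], which leaves time for very few spikes at each stage of processing. Such observations have motivated artificial networks in which every neuron fires at most once and the earliest output spike gives the answer [2–5]. These networks promise two savings. They need not wait for the whole input, and they need not emit spikes while there is nothing to report.

Comşa et al. [4] trained networks of this kind with alpha synapses and observed two regimes. In the slow regime, the outputs generally wait for the rest of the network. In the fast regime, the same architecture answers much earlier and makes more mistakes. Their universality theorem concerns outputs that come after all inputs, and they point out that causality forbids some earlier outputs. This leaves a basic question. When causality does permit an early answer, is that answer harder to compute, and by how much?

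Most theory of spiking networks addresses other questions. Temporal coding can emulate conventional networks [6, 7] and attain good approximation rates [8]. Recent work counts the causal regions of a network [9, 10] and bounds the size needed to represent classes of spike train functions [11]. Lower bounds on size and activity have also been derived from the amount of information that a task requires the network to store [12, 13].

The usual explanation of a trade-off between speed and accuracy is statistical: an early decision uses less evidence [14]. Su, Chang and Lynch [15] prove a bound of this kind for spiking winner-take-all circuits. Yan et al. [16] analyse the errors made when the layers of a given network fire on incomplete input. The closest result to ours is due to Lynch and Wang [17]. In a synchronous model, they count the spikes in a train of length $T$ using $O(\log T)$ neurons and one step of delay, and show that $T$ neurons are needed with no delay. That gap concerns error-free computation and disappears after a single step.

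Here we study tasks in which the label becomes certain at an unknown moment, so that waiting brings no further evidence. A simple strategy is *polling*: run a conventional network on the input seen so far, at regular intervals. Polling seems wasteful. A spiking network could instead let its silent neurons watch the input and fire only when necessary. It could also reuse earlier work, or pack many bits into one spike time.

We prove that, in the worst case, all such strategies together gain only a constant factor. Consider $R$ input rounds and an allowed delay of $D$ rounds. We give a task that can be checked with $O(S)$ conventional units, on which any network emitting at most $E$ spikes has

$$\text{accuracy}\;\le\;\frac12+\frac{9ED}{SR}.$$

Polling matches this bound up to constants. The bound allows any connectivity, real weights and exact spike times. It requires the margin of the task to be at most $(RN)^{-S^{C}}$, where $N$ is the number of neurons and $C$ is an absolute constant. It yields an unconditional quadratic gap between the sizes of slow and fast networks.

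We also show that speed can be expensive without fine input timing. For Boolean inputs, the gap in the number of neurons can be superpolynomial, even if the fast network may wait for many further inputs and need only beat chance slightly. For immediate cued detection on long streams, we identify the combinatorial quantity that governs the cost.

The proofs draw on several earlier ideas. The main bound adapts the parameter count of Motzkin and Belaga for polynomial evaluation with preprocessing (see [18, Chapter 5]). We control spike times with Khovanskii's theorem, which Karpinski and Macintyre [19] applied to sigmoidal networks, and with a volume estimate in the style of [20]. The Boolean bound uses the Frankl–Rödl theorem [21], which has played a similar role in communication complexity [22]. Our polling construction computes with small shifts of spike times, following Maass [6].

## 2 Methods

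### 2.1 Temporal coding with alpha neurons

We use the neuron of [4], with decay constant and threshold equal to $1$. Let $\alpha(t)=te^{-t}$ for $t>0$, and $\alpha(t)=0$ otherwise. Each of the $n$ input neurons fires at a time $x_i\in[0,1]$ or never. Every other neuron is either a *pulse*, which fires at a fixed time, or an *ordinary* neuron. An ordinary neuron $j$ fires when its potential

$$V_j(t)=\sum_i w_{ji}\,\alpha(t-t_i)$$

reaches $1$. The sum runs over presynaptic spikes. The weights are arbitrary real numbers, and connections may skip layers or form cycles. A spike affects potentials only at strictly later times, so the dynamics are defined spike by spike.

In a *single-spike* network, each neuron fires at most once. We also consider *resetting* networks, in which a spike of $j$ at time $s$ adds $-V_j(s)e^{s-t}$ to $V_j(t)$ for $t>s$, and $j$ may fire again. These are leaky integrate-and-fire networks with equal membrane and synaptic time constants. In both models, any collection of past events contributes

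$$e^{-t}(At-B)\tag{1}$$

to a potential, for two real numbers $A$ and $B$.

The *size* $N$ counts all non-input neurons, including pulses. We write $E$ for a bound on the number of spikes that they emit, valid on every input. For single-spike networks we may take $E=N$.

### 2.2 Fast and slow decisions

Let $\Delta=1/(R+1)$, and call the interval $[k\Delta,(k+1)\Delta)$ *round* $k$. Each input neuron belongs to one of the rounds $k=0,\dots,R$ and can fire only in $[k\Delta,k\Delta+\Delta/2]$.

A *task* is a joint distribution of the input, an *onset* $K\in\{1,\dots,R\}$ and a *label* $Y\in\{-1,+1\}$. The onset and label are uniform and independent. Two ordinary neurons serve as outputs, one for each label. Simultaneous spikes are ordered by a fixed ordering of the neurons.

For $D\in\{1,\dots,R\}$, the *accuracy at delay* $D$ is the probability that the first output spike comes from output $Y$ and occurs before time $(K+D)\Delta$. Early guesses are allowed. The case $D=1$ is the fast regime. The case $D=R$ is the slow regime, in which the network may wait for all inputs.

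Following [3], put $z_i=e^{x_i}$, with $z_i=0$ for a silent input. A *monitor* for a task is a sequence $M_1,\dots,M_R$ of conventional feedforward networks made of affine units, ReLU units and two-input product units. The network $M_k$ reads the $z_i$ of rounds $0,\dots,k$ and satisfies

$$M_k=0\quad\text{if }k<K,\qquad YM_k\ge1\quad\text{if }k\ge K.$$

If a monitor exists, the label is certain as soon as the inputs of round $K$ have arrived.

### 2.3 Tasks

#### 2.3.1 Boolean problems

A *cued detection problem* consists of finite sets $\mathcal A$ of cues and $\mathcal B$ of probes, and a relation $G\subseteq\mathcal A\times\mathcal B$. A probe $b$ is a *target* for the cue $a$ if $(a,b)\in G$, and a *distractor* otherwise. We assume that every cue has a distractor. Round $0$ has one input neuron per cue, and each of the rounds $1,\dots,R$ has one per probe. Exactly one input fires at the start of each of these rounds.

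An *immediate detector* is a single-spike network with one output. For every cue and sequence of probes, this output must fire in the first round containing a target, and never fire if there is none.

The *overlap task* is a classification task with inputs of this form. Let $d$ be a positive multiple of $4$. The cues are the vectors $a\in\{0,1\}^d$ with $d/2$ ones. The probes are the pairs $(b,y)\in\{0,1\}^d\times\{-1,+1\}$, and a probe is a distractor exactly when $\langle a,b\rangle=d/4$. The cue is uniform. Round $K$ presents a uniformly random target with $y=Y$, and all other rounds present independent uniformly random distractors. There are $n=\binom{d}{d/2}+2^{d+1}R$ input neurons.

#### 2.3.2 Curve tracking

In this task, the network is shown a curve and then the successive displacements of a point on it. At the onset, the point leaves the curve, and the label says on which side.

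The parameters are integers $S\ge24$ and $R\ge1$ and a *margin* $0<\eta\le1/4$. Let $a_0,\dots,a_{S-1}$ and $U_1,\dots,U_R$ be uniform in $[0,1]$, independent of each other and of $(K,Y)$. Put

$$p_a(u)=\frac1S\sum_{i=0}^{S-1}a_iu^i,\qquad H_k=p_a(U_k)+\eta Y\,\mathbf 1[k\ge K]\quad(1\le k\le R),$$

and let $U_0=H_0=0$. Round $0$ presents the $S$ coefficients. Round $k\ge1$ presents the two values $U_k-U_{k-1}$ and $H_k-H_{k-1}$. Thus $n=S+2R$.

A value $u\in[-4,4]$ is presented in round $k$ by a spike at the time $x$ given by

$$e^x=e^{k\Delta}+\Delta(4-u)/16.\tag{2}$$

This time lies in the first half of the round, and larger values fire earlier. To define the encoding on all of $\mathbb R$, we first clip $u$ to $[-4,4]$.

## 3 Results

All four theorems are proved in the Appendix.

### 3.1 Polling

We first record what can be achieved by repeating a conventional computation.

**Theorem 1.** *Suppose that a task has a monitor whose networks each have at most $S$ units and $W$ connections. For every integer $q\ge1$ and every delay $D$, there is a feedforward single-spike network with $O(qS)$ neurons and $O(q(S+W))$ synapses whose accuracy at delay $D$ is at least*

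$$\frac12+\frac12\min\Big\{1,\frac{qD}{R}\Big\}.$$

*The implied constants are absolute.*

A slow network therefore needs only one copy of the monitor, and a fast network needs at most $R$ copies.

### 3.2 Boolean problems

A relation $F\subseteq\mathcal A\times\mathcal B$ is a *Ferrers relation* if its rows $\{b:(a,b)\in F\}$ are totally ordered by inclusion. Let $\phi(G)$ be the least number of Ferrers relations whose union is $G$. This is the Ferrers dimension [23] of the complement of $G$.

**Theorem 2.** *Every cued detection problem has an immediate detector with $\phi(G)+1$ neurons, which emits no spike before the first target. If $R>|\mathcal A|\,\phi(G)$, then every immediate detector has at least $\phi(G)$ ordinary neurons, however many pulses it uses.*

When $\phi(G)$ is small, speed and silence are both available at a cost that is independent of the length of the stream. However, an easily computed relation need not permit this.

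**Theorem 3.** *The overlap task is solved with accuracy $1$ at delay $R$ by a feedforward single-spike network with $O(d^2)$ neurons. There is an absolute constant $\beta>0$ such that every single-spike or resetting network with $N$ neurons and at most $E$ spikes has accuracy at most*

$$\frac12+(d+5)\,2^{-\beta d}N+\frac{2^dED}{R}\tag{3}$$

*at delay $D$. In this bound, pulses need not be counted in $N$ or $E$.*

*Consequently, for every $0<\delta<1$ there are $c>0$ and overlap tasks with arbitrarily large $n$ that are solved without error at delay $R$ by $O(\log^2n)$ neurons, while every single-spike network with at most $n^c$ neurons has accuracy at most $\frac12+n^{-c}$ at all delays $D\le n^{1-\delta}$.*

### 3.3 Curve tracking

Our main result shows that the cost in Theorem 1 has the right dependence on all its parameters at once.

**Theorem 4.** *There is an absolute constant $C$ with the following property. Consider a single-spike or resetting network with $N$ neurons and at most $E$ spikes. If $\eta\le(RN)^{-S^C}$, then its accuracy on curve tracking at every delay $D$ is at most*

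$$\frac12+\frac{9ED}{SR}.$$

**Corollary.** *Let $\eta=(SR)^{-2S^C}$. There is an absolute constant $C_0$ such that, for all $N\ge C_0S$ and $1\le D\le R$, the best accuracy on curve tracking of a single-spike network with at most $N$ neurons is*

$$\frac12+\Theta\Big(\min\Big\{1,\frac{ND}{SR}\Big\}\Big),$$

*with absolute implied constants. In particular:*

1. *For $S=R$, accuracy $1$ at delay $R$ takes $O(n)$ neurons and synapses, whereas accuracy $2/3$ at delay $1$ takes $\Theta(n^2)$ neurons. Here $\eta=2^{-n^{O(1)}}$.*
2. *For $S=24$, accuracy $1$ at delay $R$ takes $O(1)$ neurons, whereas accuracy $2/3$ at delay $1$ takes $\Theta(n)$ neurons. Here $\eta=n^{-O(1)}$.*

*Proof.* By (2), the $a_i$, $U_k$ and $H_k$ are affine functions of the $z_i$. Horner's rule therefore computes the monitor $M_k=(H_k-p_a(U_k))/\eta$ with $O(S)$ units and $O(S+R)$ connections. Theorem 1 with $q=\lfloor N/(C_0S)\rfloor$ gives the lower bound on accuracy. The upper bound follows from Theorem 4 if $N\le SR$, and is trivial otherwise. The two slow networks are given by $q=1$. ∎

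The idea behind Theorem 4 is visible in (1). However many inputs a neuron has received, the past reaches it through only two numbers. A burst of $m$ spikes therefore has access to $O(m)$ parameters of the curve, and it cannot check a curve with $S$ parameters unless $m=\Omega(S)$. The proof must also rule out help from neurons that stay silent, from digits hidden in real numbers, and from inputs that arrive during the delay.

## 4 Discussion

We have shown that spiking networks can face a trade-off between speed and accuracy even when there is no noise and no shortage of evidence. Its source is the unknown time of the decision. In curve tracking, a network needs $\Omega(S)$ spikes in each window in which it is ready to answer, even if nothing happens in that window. A network with a smaller budget must leave some windows unattended or answer later.

This limits what can be expected from general methods for converting conventional networks into spiking ones. If the answer may wait, a constant number of spiking neurons per unit suffices. If it must follow the evidence within $D$ rounds, the worst-case overhead is $\Theta(R/D)$. Theorem 2 shows that some problems avoid this overhead entirely, and identifies them within cued detection.

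The results have limitations. The hard tasks are constructed, and the theorems do not explain the particular accuracies or training dynamics reported in [4]. Our constructions use unrestricted weights, exact timing and connections that skip layers. The quadratic gap uses an exponentially small margin. The Boolean gap needs no fine input timing, but it concerns neurons rather than synapses, and we have not determined its best exponent.

Two questions follow. The first is whether the full factor $SR/D$ can be forced with a margin that is inverse polynomial in both $S$ and $R$. The second is whether natural sensory tasks are well approximated by relations with small $\phi(G)$. If so, this could help to explain why trained networks lose so little accuracy in the fast regime.

## A Appendix

### A.1 Polling

**Lemma 1.** *Suppose that each of finitely many source neurons fires at a time $t_i\in[0,T]$ or never. Let*

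$$Q=c+\sum_{i\text{ fires}}(b_i+b_i't_i)e^{t_i}$$

*have fixed coefficients, and let $0<\sigma<1$. For every sufficiently small $\varepsilon>0$, eight neurons can produce a spike at time $T+\sigma+\varepsilon(Q+O(\varepsilon))$, uniformly in the $t_i$. They use two synapses per source and $O(1)$ others.*

*Proof.* Put $\kappa=\sigma/4$ and $\gamma=\alpha(\kappa)/\alpha'(\kappa)$. Consider a neuron driven by a pulse at time $s-\kappa$, with potential

$$\frac{\alpha(t-s+\kappa)}{\alpha(\kappa)}+\varepsilon g(t),$$

where $g$ is uniformly bounded, and uniformly Lipschitz near $s$. Since $\alpha'>0$ on $(0,1)$, the neuron fires at $s+O(\varepsilon)$. Expanding the threshold equation gives the firing time

$$s-\varepsilon\gamma g(s)+O(\varepsilon^2).\tag{4}$$

Use two such neurons, with $s_l=T+l\sigma/4$ and $g_l(t)=\sum_iw_{li}\alpha(t-t_i)$ for $l=1,2$. As $s_1\ne s_2$, we can choose the weights so that

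$$\sum_{l=1}^2 w_{li}e^{-s_l}(s_l-t)=b_i+b_i't\quad\text{for all }t.$$

Then $g_1(s_1)+g_2(s_2)=Q-c$. Let $\tau_1,\tau_2$ be the two firing times.

Give a third neuron the nominal time $s_3=T+\sigma$. Connect it to neuron $l$ with weight $\omega_l=-1/(\gamma^2\alpha'(s_3-s_l))$, and to a pulse at $s_l$ with weight $-\omega_l$. Its perturbation is

$$\varepsilon g_3(t)=\sum_{l=1}^2\omega_l\big[\alpha(t-\tau_l)-\alpha(t-s_l)\big].$$

Because $\alpha$ is Lipschitz, and smooth away from $0$, the function $g_3$ meets the conditions above. By (4), $g_3(s_3)=-(Q-c)/\gamma+O(\varepsilon)$. The third neuron thus fires at $s_3+\varepsilon(Q-c)+O(\varepsilon^2)$. Shifting its driving pulse by $\varepsilon c$ completes the construction, which has three ordinary neurons and five pulses. ∎

**Proof of Theorem 1.** We first simulate one network $M_k$ in the second half of round $k$. All its values are bounded, since $0\le z_i\le e$. Say that a neuron *represents* a value $\xi$ with error $\delta$ if it fires at $t=T+\varepsilon\tilde\xi$, where $T$ and $0<\varepsilon\le\delta$ are constants and $|\tilde\xi-\xi|\le\delta$. In that case,

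$$\frac{e^{t-T}-1}{\varepsilon}=\tilde\xi+O(\varepsilon),\qquad\frac{2\,[1+(t-T-1)e^{t-T}]}{\varepsilon^2}=\tilde\xi^{\,2}+O(\varepsilon).$$

Both left-hand sides have the form allowed in Lemma 1, and so does each $z_i$. We can therefore represent affine combinations and squares with $O(1)$ neurons each. Products follow from $4\xi\zeta=(\xi+\zeta)^2-(\xi-\zeta)^2$.

For a ReLU unit, first represent $-\xi$ by a spike at $T-\varepsilon\tilde\xi$. Send this spike and a pulse at $T$ to a new neuron, with a large positive weight. It fires arbitrarily soon after $T-\varepsilon\max\{\tilde\xi,0\}$, and an affine unit restores the sign.

Give these steps disjoint time slots, in topological order. Choose each $\varepsilon$ after the earlier steps have been fixed. By induction and uniform continuity, the final error can be made arbitrarily small, with every spike inside its slot.

For each $y=\pm1$, represent $\frac12-yM_k$ with error at most $\frac14$. The resulting spike time satisfies $t\le T-\varepsilon/4$ if $yM_k\ge1$, and $t\in[T,T+1]$ if $yM_k\le0$. Send it to a comparison neuron with weight $w=1/\alpha(\varepsilon/8)$, together with a pulse at $T$ of weight $-ew$. In the first case, this neuron fires before $T$. In the second it never fires, because $\alpha(s-t)\le e\,\alpha(s-T)$ for all $s$. Let it drive output $y$ strongly enough that the output fires within round $k$.

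This poll uses $O(S)$ neurons and $O(S+W)$ synapses. It triggers output $Y$ alone if $k\ge K$, and neither output otherwise.

If $qD\ge R$, poll in the rounds $\min\{iD,R\}$ for $1\le i\le\lceil R/D\rceil$. Every onset is then answered correctly and in time. Otherwise, poll in rounds $D,2D,\dots,qD$, and let a pulse trigger output $+1$ in round $qD+1$. The answer is correct if $K\le qD$, and correct with probability $\frac12$ otherwise. ∎

### A.2 Boolean problems

Write $w_{jk}(b)$ for the weight onto neuron $j$ from the input that presents probe $b$ in round $k$.

**Lemma 2.** *Fix a network, a cue, and the probes of all rounds other than $k$. Let $I$ be a block of consecutive rounds starting with round $k$. There are sets of probes $P_j$, one for each ordinary neuron, with two properties:*

1. *If $b\in P_j$ and $w_{jk}(b')\ge w_{jk}(b)$, then $b'\in P_j$.*
2. *When $b$ is presented in round $k$, an ordinary neuron fires in $I$ if and only if $b\in\bigcup_jP_j$.*

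*Proof.* Compute all potentials while ignoring ordinary spikes and resets from time $k\Delta$ onwards. Let $P_j$ contain the probes for which $j$ is still able to fire at time $k\Delta$ and this potential reaches $1$ in $I$. The probe enters only through the term $w_{jk}(b)\alpha(t-k\Delta)$, and $\alpha\ge0$. This gives the first property. The computed potentials are the true ones up to and including the time of the first ordinary spike in $I$, which gives the second. ∎

**Proof of Theorem 2.** A Ferrers relation can be written as $\{(a,b):g(b)>f(a)\}$ with nonnegative integers $f(a)$ and $g(b)$. Indeed, let $g(b)$ count the distinct rows containing $b$, and let $f(a)$ count the distinct rows strictly containing the row of $a$.

For each relation in a smallest cover of $G$, use one neuron. Give it weight $-\Lambda^{2f(a)+1}$ from cue $a$ and weight $\Lambda^{2g(b)}$ from probe $b$ in every round, where $\Lambda$ is large. Since $\alpha(t-k\Delta)\le e\,\alpha(t)$, its potential is at most

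$$\Lambda^{2f(a)}(eR-\Lambda)\,\alpha(t)\le0$$

as long as all probes satisfy $g(b)\le f(a)$. Half a round after a probe with $g(b)>f(a)$, the potential is at least

$$\Lambda^{2f(a)+1}\big(\Lambda\,\alpha(\Delta/2)-1\big)\ge1.$$

An output neuron with large positive weights from these $\phi(G)$ neurons completes the detector.

Conversely, suppose that a detector has $N'<\phi(G)$ ordinary neurons. For each cue, build a sequence of distractors round by round. If some distractor would lead to an ordinary spike in the current round, choose it and call the round *active*. Otherwise, choose any distractor. Each active round uses up a neuron, so each cue has at most $N'$ active rounds. Since $R>|\mathcal A|N'$, some round $k$ is inactive for every cue.

After cue $a$ and its first $k-1$ distractors, a probe therefore leads to an ordinary spike in round $k$ exactly when it is a target. Lemma 2, with $I$ equal to round $k$, gives sets $P_j(a)$ whose union is the set of targets of $a$. For fixed $j$, these sets are all closed upwards with respect to the same function $w_{jk}$, so they are nested. Hence the relations $\{(a,b):b\in P_j(a)\}$ are $N'$ Ferrers relations with union $G$, a contradiction. ∎

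We use the following case of the Frankl–Rödl theorem [21, Theorem 1.5]. There is $0<\beta<1$ such that, whenever $4\mid d$ and $\mathcal F,\mathcal G\subseteq\{0,1\}^d$ satisfy $\langle a,b\rangle\ne d/4$ for all $a\in\mathcal F$ and $b\in\mathcal G$,

$$\frac{|\mathcal F|}{2^d}\cdot\frac{|\mathcal G|}{2^d}\le2^{-2\beta d}.\tag{5}$$

**Proof of Theorem 3.** Index the probe inputs by their round $\rho$ and their probe $(b,y)$. A monitor is

$$M_k=\sum_{\rho\le k}\sum_{b,y}y\,z_{\rho,b,y}\,\big(\langle a,b\rangle-d/4\big)^2.$$

Distractors contribute $0$, and the target contributes $Y$ times a number that is at least $1$. This expression is a quadratic polynomial in $a$. Its coefficients are linear in the probe variables, and the bits of $a$ are linear in the cue variables. It therefore needs $O(d^2)$ units, and Theorem 1 with $q=1$ gives the slow network.

For the lower bound, let $x^0$ be an input with a uniform cue and independent uniform distractors in all rounds, independent of $(K,Y)$. Obtain the true input $x$ by replacing the probe of round $K$. Let $I$ consist of rounds $K,\dots,K+D-1$. For each cue, at most half of the $2^{d+1}$ probes are distractors, since a binomial variable with parameters $d/2$ and $\frac12$ takes any given value with probability at most $\frac12$.

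For each ordinary neuron $j$, let $T_j$ consist of the $2\lceil2^{(1-\beta)d}\rceil$ probes with the largest weights $w_{jK}$, breaking ties in a fixed way. These include at least $2^{(1-\beta)d}$ distinct vectors $b$. The cues make up at least a fraction $1/(d+1)$ of $\{0,1\}^d$. By (5), the probability that $T_j$ contains no distractor is thus at most $(d+1)2^{-\beta d}$. The presented target is uniform among at least $2^d$ probes, so it lies in $T_j$ with probability at most $4\cdot2^{-\beta d}$.

Outside an event of probability $(d+5)2^{-\beta d}N$, every ordinary neuron therefore has a distractor whose weight is at least that of the presented target. In that case, if $x$ produces an ordinary spike in $I$, Lemma 2 shows that some distractor in round $K$ would do so too.

Condition on $K$, the cue and the other probes. If such a distractor exists, then $x^0$ presents it with probability at least $2^{-d}$. Each spike on $x^0$ lies in $I$ for at most $D$ values of $K$, so $x^0$ produces an ordinary spike in $I$ with probability at most $ED/R$. Hence such a distractor exists with probability at most $2^dED/R$.

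Finally, if $x$ produces no ordinary spike in $I$, any timely answer was given before round $K$. The behaviour of the network before that round is independent of $Y$, so this case contributes at most $\frac12$. This proves (3).

For the last statement, choose an integer $L$ with $\delta(L+1)\ge3$, and put $R=2^{Ld}$. Then $2^{(L+1)d}\le n\le3\cdot2^{(L+1)d}$. If $D\le n^{1-\delta}$, it follows that $2^dD/R\le3\cdot2^{-d}$. With $E=N\le n^c$, the advantage in (3) is at most $(d+8)2^{-\beta d}n^c$. For $c=\beta/(4(L+1))$ and large $d$, this is at most $n^{-c}$. ∎

### A.3 Curve tracking

Say that a set has *complexity at most* $L$ if it is a union of at most $2^L$ sets of the following kind. Each is a coordinate projection of a subset of $\mathbb R^L$ defined by a Boolean combination of at most $L$ sign conditions. The conditions are on polynomials of degree at most $L$ in $y_1,\dots,y_L,e^{y_1},\dots,e^{y_L}$, with arbitrary real coefficients. We use two classical results.

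**Khovanskii's bound** [24, 25]. The zero set in $\mathbb R^\ell$ of a polynomial of degree $b$ in the coordinates and their exponentials has at most $2^{O(\ell^2)}(b+1)^{O(\ell)}$ connected components.

It follows that a set of complexity at most $L$ has $2^{O(L^2)}$ components. To see this, treat each of the $3^L$ sign vectors separately, replace $f>0$ by $fu^2=1$ with a new variable $u$, and add the squares of the equations. Projection does not increase the number of components.

**O-minimality** [26, 27]. Every subset of $\mathbb R$ definable in the real field with exponentiation is a finite union of points and intervals. If a definable subset of $\mathbb R^\ell\times\mathbb R^S$ has finite fibres over $\mathbb R^\ell$, then its projection to $\mathbb R^S$ has dimension at most $\ell$. For $\ell<S$, the closure of this projection has volume zero.

**Lemma 3.** *Let $\ell<S\le L$. Let $F_1,\dots,F_S$ be functions on $\mathbb R^\ell\times\mathbb R$, each taking at most $2^L$ values, whose level sets have complexity at most $L$. For $0<\eta\le1$, put*

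$$X_\eta=\{v\in\mathbb R^S:\text{there is }\lambda\text{ with }F_i(\lambda,v_i)\ne F_i(\lambda,v_i+\eta)\text{ for all }i\}.$$

*Then $\operatorname{vol}(X_\eta\cap[-1,1]^S)\le2^{L^{O(1)}}\eta$.*

*Proof.* Let $Z$ be the set of $v$ for which there is a $\lambda$ such that, for every $i$, the function $F_i(\lambda,\cdot)$ is not locally constant at $v_i$. By o-minimality, each $\lambda$ gives only finitely many such $v$. The closure of $Z$ therefore has volume zero. Every point of $X_\varepsilon$ is within distance $\varepsilon$ of $Z$ in the maximum norm. Hence

$$\operatorname{vol}(X_\varepsilon\cap[-1,2]^S)\to0\quad\text{as }\varepsilon\to0.\tag{6}$$

Let $M$ be a positive integer. If a function differs at the ends of an interval, then it differs at the ends of one of its $M$ equal subintervals. Thus

$$X_\eta\cap[-1,1]^S\subseteq\big(X_{\eta/M}\cap[-1,2]^S\big)+[-\eta,0]^S.$$

Form this Minkowski sum one coordinate at a time. Every intermediate set lies in $[-2,2]^S$ and has complexity $L^{O(1)}$, independently of $M$ and $\eta$. By Khovanskii's bound, it meets each line parallel to an axis in at most $\nu=2^{L^{O(1)}}$ intervals. Adding a segment of length $\eta$ in that direction increases its volume by at most $4^S\nu\eta$. The $S$ steps together add at most $S4^S\nu\eta$. Let $M\to\infty$ and apply (6). ∎

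Now fix a network as in Theorem 4, and put $m=\lfloor(S-9)/4\rfloor$. Since $S\ge24$,

$$m\ge S/8,\qquad 4m+8<S.$$

The *$r$-record* of a run is the ordered list of its first $m$ non-input spikes in rounds $r,\dots,2R-1$, or of all of them if there are fewer. Each spike is entered only as a pair (neuron, round).

**Lemma 4.** *Fix $r\in\{1,\dots,R\}$ and offsets $o_1,\dots,o_R\in\{-\eta,0,\eta\}$ with $o_r\le0$. Draw $a$ and $U_1,\dots,U_R$ as in the task. Let $x$ be the input with heights $H_k=p_a(U_k)+o_k$, and let $x'$ be obtained by increasing $H_r$ alone by $\eta$. If $\eta\le(RN)^{-S^C}$ for a large enough absolute constant $C$, then the $r$-records on $x$ and $x'$ differ with probability at most $1/(SR)$.*

*Proof.* **Step 1: a difference is witnessed by few neurons.** Let $J$ be a set of at most $m+1$ pairs (neuron, round), with rounds in $\{r,\dots,2R-1\}$. Define the *$J$-run* as follows. Before time $r\Delta$, the network runs normally. From then on, neuron $j$ may fire in round $\rho$ only if $(j,\rho)\in J$. When permitted, a pulse fires at its fixed time, and an ordinary neuron fires as soon as its potential is at least $1$. A single-spike neuron may fire once from time $r\Delta$ onwards, whether or not it fired earlier.

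Suppose that the true $r$-records first differ at position $i\le m$, where one of them may have ended. Let $J$ contain the pairs in the first $i$ positions of either record. Then $|J|\le m+1$. The two true runs agree before time $r\Delta$, so no single-spike neuron occurring in $J$ has fired before that time.

On either input, the $J$-run agrees with the true run until a spike is first suppressed. Permitted spikes at that same instant are also unchanged, because a spike affects only later times. No spike in the first $i$ positions is suppressed, and if the true record ends earlier, nothing is suppressed at all. The $r$-records of the two $J$-runs therefore also differ.

There are at most $(2RN+1)^{m+1}$ choices of $J$. We fix one for the remaining steps.

**Step 2: the $J$-run has few parameters.** Let $\omega=(a,(U_k)_{k\ne r})$. Only the inputs of rounds $r$ and $r+1$ depend on $(U_r,H_r)$. They are determined by this point and the four numbers $U_{r-1},H_{r-1},U_{r+1},H_{r+1}$, the last two being unnecessary if $r=R$.

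For $(j,\rho)\in J$ with $j$ ordinary, the potential of $j$ during round $\rho$ has four contributions:

- the inputs of rounds $r$ and $r+1$;
- the spikes and resets of the $J$-run from time $r\Delta$ onwards;
- the inputs of round $\rho$, if $r+1<\rho\le R$, which are described by two numbers;
- all remaining earlier events, which by (1) are described by two numbers.

The numbers in the last two items depend only on $\omega$. Hence the $r$-record of the $J$-run equals

$$F(\lambda(\omega),U_r,H_r),\qquad\lambda(\omega)\in\mathbb R^{4m+8},$$

where $F$ depends only on the network, $R$, $r$ and $J$. The same firing rules define $F$ for all real arguments.

**Step 3: the level sets of $F$ have complexity $S^{O(1)}$.** Follow the $J$-run from time $r\Delta$ up to and including the instant of its $m$th spike, or to the end of round $2R-1$ if there are fewer. Allowing for simultaneous spikes, this involves at most $2m$ spikes. Introduce a variable for each of their times. Do the same for the $O(m)$ input times in Step 2, which are constrained by (2).

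Take a union over the pairs responsible for the spikes, and over the orderings, with ties, of these times and the endpoints of the rounds in $J$. There are $2^{S^{O(1)}}$ choices, and each determines the record. Between consecutive times in the ordering, each relevant potential has the form $g(t)=e^{-t}(At-B)$. Its coefficients can be introduced as further variables, defined by equations of bounded degree in the variables and their exponentials. This includes resets, since a reset at time $s$ contributes $-(As-B)e^{-t}$.

By induction over time, the proposed spikes are those of the $J$-run exactly when two conditions hold on the period considered. First, the permitted pulses fire at their fixed times. Second, whenever an ordinary neuron is permitted to fire, its potential is at least $1$ precisely at its proposed spike times.

At the finitely many times in the ordering, these are sign conditions, since $g(t)\ge1$ means $At-B\ge e^t$. On an open interval between two such times, we need $g<1$ throughout. Unless $g$ is identically zero, its only possible critical point is $1+B/A$, with $A\ne0$. So $g<1$ on the open interval if and only if its limits at both ends are at most $1$, and $g<1$ at the critical point whenever that point lies inside. This takes one more variable and $O(1)$ sign conditions. There are $O(m^2)$ such tests, which proves the claim.

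**Step 4: few parameters cannot follow a random curve.** Let $\pi(\omega)$ be the probability, over a uniform $u\in[0,1]$, that

$$F\big(\lambda(\omega),u,p_a(u)+o_r\big)\ne F\big(\lambda(\omega),u,p_a(u)+o_r+\eta\big).\tag{7}$$

The two $J$-runs have different records with probability $\mathbb E\,\pi$. Take uniform $u_1,\dots,u_S$, independent of each other and of $\omega$. Then $\mathbb E\,\pi^S$ is the probability that (7) holds at all of them. When it does, the vector

$$v=\big(p_a(u_i)+o_r\big)_{i=1}^S\in[-1,1]^S$$

belongs to the set $X_\eta$ of Lemma 3 for the functions $F_i(\lambda,\cdot)=F(\lambda,u_i,\cdot)$. This set depends on the $u_i$ but not on $\omega$. The function $F$ takes at most $(m+2)^m$ values and $4m+8<S$, so Lemma 3 bounds the volume of $X_\eta\cap[-1,1]^S$ by $2^{S^{O(1)}}\eta$.

Given the $u_i$, the vector $v$ is an affine image of the uniform vector $a$. The absolute determinant of this map is $S^{-S}\prod_{i<j}|u_i-u_j|$. With probability at least $1-S^2\eta^{1/S^2}$, all the gaps $|u_i-u_j|$ are at least $\eta^{1/S^2}$. The density of $v$ is then at most $S^S\eta^{-1/2}$. By Jensen's inequality,

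$$(\mathbb E\,\pi)^S\le\mathbb E\,\pi^S\le S^2\eta^{1/S^2}+2^{S^{O(1)}}\eta^{1/2}.$$

Thus $\mathbb E\,\pi\le2^{S^{O(1)}}\eta^{1/S^3}$. Summing over $J$ and using $RN\ge2$, the true records differ with probability at most $(RN)^{S^{O(1)}}\eta^{1/S^3}$. All implied constants are absolute, so this is at most $1/(SR)$ when $C$ is large enough. ∎

**Proof of Theorem 4.** We may assume that $E\ge1$, since a silent network has accuracy $0$. Let $x^0$ be the input with the same $a$ and $U_k$ as the true input, but with all offsets zero. It is independent of $(K,Y)$. Let $I$ consist of rounds $K,\dots,K+D-1$. Each spike on $x^0$ lies in $I$ for at most $D$ values of $K$, so Markov's inequality gives

$$\Pr[\,x^0\text{ produces at least }m\text{ spikes in }I\,]\le\frac{ED}{mR}\le\frac{8ED}{SR}.\tag{8}$$

Condition on $K$ and $Y$. Starting from $x^0$, change the offset $o_r$ from $0$ to $Y\eta$ for $r=K,\dots,\min\{K+D-1,R\}$, one round at a time. The final input agrees with the true input up to the deadline. Lemma 4 applies to each change, with the two inputs exchanged if $Y=-1$. Except with probability $D/(SR)$, every change therefore preserves the corresponding $r$-record.

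Suppose that this holds, and that $x^0$ produces fewer than $m$ spikes in $I$. We claim that every change preserves the entire ordered list of pairs (neuron, round) before the deadline. The change at round $r$ does not affect earlier rounds. By induction, the input before the change produces fewer than $m$ spikes from round $r$ to the deadline. Its $r$-record lists all of these spikes, and then either ends or continues with a round after the deadline. The input after the change has the same record, which proves the claim.

In this case, the network gives the same timely answer on the true input as on $x^0$, or gives none on either. A timely answer on $x^0$ equals $Y$ with probability at most $\frac12$. Together with (8), this bounds the accuracy by

$$\frac12+\frac{8ED}{SR}+\frac{D}{SR}\le\frac12+\frac{9ED}{SR}.\qquad∎$$

Note that the onset must be unknown for this bound to hold. If $K$ were fixed in advance, one poll in round $K$ would give accuracy $1$ at delay $1$ with $O(S)$ neurons.
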